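# How Skipping Labels Makes Passive-Aggressive Learning Tolerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** The hard-margin Passive-Aggressive Active (PAA) algorithm fits every label it queries, including the wrong ones, and it has been observed to do worse when given more labels. We ask how its query rule determines its tolerance to noise. Suppose that a label at margin $p$ is queried with probability $(1+|p|)^{-a}$ and that labels are corrupted at rate $\nu$. For uniform instances on the sphere, we determine the worst-case long-run mistake rate for every $a$, with constants independent of the dimension. It is of order $\nu^{1/(3-a)}$ for $a<2$ (up to a logarithm), $\nu$ for $a=2$, $\nu^{3-a}$ for $2<a<3$, $1/\log(1/\nu)$ for $a=3$, and constant for $a>3$. Thus PAA improves polynomially on its fully supervised version, and exactly one exponent gives a constant-factor agnostic learner, which has nothing to tune. Our upper bounds extend to adaptively changing log-concave distributions. We also give a rescaled variant that uses $O(d)$ time per round and makes $O(K+d\log(2+T/d))$ expected mistakes under $K$ arbitrarily timed corruptions.

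**Keywords** Online learning · Active learning · Passive-aggressive · Label noise · Mistake bounds

## 1 Introduction

The Passive-Aggressive (PA) algorithm (Crammer et al. 2006) moves its weight vector just far enough to classify the current example with margin one. Lu et al. (2016) combined this update with a randomized rule that requests a label with probability $\delta/(\delta+|p_t|)$, where $p_t$ is the prediction margin. They analyzed the hard-margin version of this PAA algorithm on separable data, where their best bound equals that of PA.

Their experiments contain a surprise. On several datasets, hard-margin PAA deteriorates as it queries more labels (Lu et al. 2016, Sect. 6.1.3), which they tentatively attribute to overfitting. Yet the query rule does not see the label, and a wrong label that is queried is fitted in full. How much protection can such a rule give, and which rule gives the most?

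We answer both questions for the query probabilities $(\delta/(\delta+|p_t|))^a$. Table 1 gives the answer for $\delta=1$.

**Table 1** Worst-case long-run mistake rate on the sphere at noise rate $\nu$. The logarithms hidden by $\tilde\Theta$ disappear under random label flips.

| Exponent | Mistake rate | Theorems |
|---|---|---|
| $a=0$ (PA) | $\tilde\Theta(\nu^{1/3})$ | 1, 2 |
| $a=1$ (PAA) | $\tilde\Theta(\nu^{1/2})$ | 1, 2 |
| $0\le a<2$ | $\tilde\Theta(\nu^{1/(3-a)})$ | 1, 2 |
| $a=2$ | $\Theta(\nu)$ | 1, 2 |
| $2<a<3$ | $\Theta(\nu^{3-a})$ | 3 |
| $a=3$ | $\Theta(1/\log(1/\nu))$ | 3 |
| $a>3$ | $\Theta(1)$ | 3 |

The explanation lies in the length of the weight vector. An update inside the margin lengthens it, whereas a confident mistake reduces its squared length in proportion to $p_t^2-1$. When $a=2$, confident mistakes have about the same expected effect whatever their margin, so the probability of the margin band tracks the mistake rate. A smaller exponent lets a few wrong labels keep the band too wide. A larger one lets a wrong classifier remain confident for too long.

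Section 2 discusses earlier work. Section 3 treats $a\le2$, and Sect. 4 treats $a>2$. Section 5 removes the restriction on the timing of the noise, and Sect. 6 concludes.

## 2 Related work

Three lines of research bear on our results.

### 2.1 Online active learning

The randomized margin rule is due to Cesa-Bianchi et al. (2006). Their bounds, like those of Lu et al. (2016), show that sampling can preserve a fully supervised guarantee. Raj and Bach (2022) prove convergence for a closely related squared-hinge update, including under some noise. Cui et al. (2026) optimize query schedules for Gaussian instances.

The observation that fewer labels can help goes back at least to Schohn and Cohn (2000). Mussmann and Liang (2018) explain it by relating uncertainty sampling to descent on the zero-one loss, and Kolossov et al. (2024) exhibit it for batch data selection. We know of no earlier determination of the noise tolerance of PAA, or of its dependence on the query rule.

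### 2.2 Agnostic learning of halfspaces

For i.i.d. isotropic log-concave instances, Awasthi et al. (2017) obtained error $O(\nu)+\epsilon$ by localizing to a prescribed sequence of bands. Yan and Zhang (2017) and Shen (2021) developed Perceptron-type versions of this approach. Diakonikolas et al. (2020) obtained the same error by non-convex gradient descent, with a search over the bandwidth. Recent work treats affine halfspaces in the i.i.d. model (Diakonikolas et al. 2026; Zheng 2026).

A constant factor is therefore known to be attainable in that model. Our contribution at $a=2$ is that the unmodified PA update attains it online, with no schedule or validation, and that no other exponent does. We borrow from Awasthi et al. and Diakonikolas et al. (2020) the Cauchy–Schwarz estimate of the noise in a band.

### 2.3 Online learning with corrupted labels

Against smoothed adversaries, small regret is attainable by computationally inefficient covering methods (Haghtalab et al. 2021). Block and Simchowitz (2022) give an efficient logarithmic mistake bound for clean labels. Their Perceptron bound for corrupted labels needs weaker distributional assumptions than ours, but is polynomial in $T$. Chen et al. (2021) study the final classifier of an active learner under an unknown number of corruptions. To our knowledge, Theorem 4 is the first $O(K+d\log T)$ mistake bound for an efficient learner under changing log-concave distributions.

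## 3 Passive-Aggressive Active learning under label noise

### 3.1 Problem formulation and background review

Let $d\ge5$. At round $t$, an adversary who knows the past chooses an isotropic log-concave distribution on $\mathbb R^d$. A point $X_t$ is drawn from it, and the learner receives $x_t=\sqrt d\,X_t/\|X_t\|$. A Gaussian $X_t$ gives the uniform distribution on the sphere. The adversary sees $x_t$ and chooses $y_t\in\{-1,+1\}$ before the learner tosses its query coin.

We write $\mathbb E_t$ for expectation given everything before the draw of $X_t$. Fix a unit vector $u$, let $\hat y_t$ be the prediction, and put

$$M_t=\mathbb I(\hat y_t\ne y_t),\qquad N_t=\mathbb I(\operatorname{sign}(u\cdot x_t)\ne y_t),\qquad \nu_t=\mathbb E_tN_t .$$

The noise has *rate* $\nu$ if $\nu_t\le\nu$ always. This includes the i.i.d. agnostic model.

We also let $\bar\nu$ be a number such that $\mathbb E_t[N_t(1+(z\cdot x_t)^2)]\le\bar\nu$ always, for every unit $z$. Under independent flips with probability $\nu$, one can take $\bar\nu=O(\nu)$. On the sphere, sub-Gaussian tails give $\bar\nu=O(\nu\log(2/\nu))$ for any noise of rate $\nu$.

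### 3.2 The PAA algorithms with a query exponent

Algorithm 1 is PA when $a=0$ and hard-margin PAA when $a=1$.

> **Algorithm 1** PAA$(a,\delta)$
>
> INPUT: $a\ge0$ and $\delta\ge1$. INITIALIZATION: $w_1=0$.
>
> For $t=1,\dots,T$:
> 1. Set $p_t=w_t\cdot x_t$ and predict $\hat y_t=\operatorname{sign}(p_t)$.
> 2. Draw $Z_t\in\{0,1\}$ with mean $q(p_t)=(\delta/(\delta+|p_t|))^a$, and query $y_t$ if $Z_t=1$.
> 3. Set $w_{t+1}=w_t+Z_t\ell_ty_tx_t/d$, where $\ell_t=\max(0,1-y_tp_t)$.

The analysis uses the quantities

$$\sigma_t=\|w_t\|,\qquad b_t=\frac1{\max(1,\sigma_t)},\qquad e_t=\frac{w_t}{\sigma_t},\qquad S=\mathbb E\sum_{t=1}^Tb_t .$$

Here $b_t$ is the width of the margin band. Write $u=\cos\theta_t\,e_t+\sin\theta_t\,v_t$, with $\theta_t\in[0,\pi]$ and a unit vector $v_t\perp e_t$. If $w_t=0$, take any unit $e_t\perp u$.

We often drop the index $t$, and $\Delta F$ means $F_{t+1}-F_t$. Unrestricted sums run over $t\le T$. Positive constants $c,C$ may change between occurrences and depend only on $a$.

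### 3.3 Analysis of mistake bounds for exponents up to two

We need four lemmas, whose proofs are in the appendices. The first describes the instances.

**Lemma 1** *Let $x$ be a normalized instance as above. Let $e,v$ be orthonormal and $u=\cos\theta\,e+\sin\theta\,v$ with $\theta\in[0,\pi]$. Let $D$ be the event that $e\cdot x$ and $u\cdot x$ have different signs.*

*(i) For nonincreasing $f\ge0$ and $\sigma>0$, $\ \mathbb E[(1+(v\cdot x)^2)f(\sigma|e\cdot x|)]\le\frac C\sigma\int_0^\sigma f$.*

*(ii) For $0<r\le1$, $\ \mathbb E[|u\cdot x|\,\mathbb I(|e\cdot x|\le r)]\ge cr(r+\sin\theta)$.*

*(iii) $\Pr(D)\le C\theta$, and $\Pr(D,\ |e\cdot x|\le r)\ge cr$ for $0<r\le\theta$.*

*Consequently, on every round,*

$$\mathbb E_t\frac{1+(v\cdot x)^2}{(1+|p|)^2}\le Cb,\qquad \mathbb E_tM\le C\theta+\nu_t, \tag{1}$$

$$\mathbb E_t\frac{M\,\mathbb I(|e\cdot x|\ge b)}{b+|e\cdot x|}\ge c\log\frac{\theta}{b+\nu_t}-C. \tag{2}$$

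As in the Perceptron analysis of Novikoff (1962), we follow $\|w\|^2$ and $u\cdot w$ separately.

**Lemma 2** *Algorithm 1 satisfies*

$$d\,\Delta\sigma^2=Z\,\mathbb I(yp<1)(1-p^2)\le2\,\mathbb I(|p|\le2)-\tfrac13Z\ell^2. \tag{3}$$

*Hence*

$$\mathbb E\sum Z_t\ell_t^2\le CS,\qquad d\,\mathbb E\sigma_t^2\le CS\quad(t\le T+1). \tag{4}$$

For $a\le2$, define

$$\varepsilon(\nu)=\min\{\nu^{1/3},\ (\delta^a\nu)^{1/(3-a)}\}.$$

The next lemma bounds the drift $d\,\mathbb E_t\Delta(u\cdot w)=\mathbb E_t[q(p)\ell y\,u\cdot x]$.

**Lemma 3** *(i) For PAA$(a,\delta)$ with $a\le2$, the drift is at least $cb^2$ whenever $b\ge C\varepsilon(\bar\nu)$.*

*(ii) For any function $q$ with $c\,\mathbb I(|p|\le\frac12)\le q(p)\le2(1+|p|)^{-2}$,*

$$\mathbb E_t[q(p)\ell y\,u\cdot x]\ge(b+\sin\theta)(cb-C\nu_t).$$

Fix $R\ge1$. A *climb* starts whenever $\sigma_t\le R/2$ and no climb is in progress. It continues up to, but excluding, the next round with $\sigma_t\ge R$. Let $n$ be the number of climbs started by time $T$. Whether round $t$ belongs to a climb is known before $x_t$ is drawn.

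**Lemma 4** *If the drift is at least $cb^2$ on every climbing round, then*

$$\mathbb E\sum_{\rm climbing}b_t^2\le CdR\,\mathbb En,\qquad \mathbb E\sum b_t^2\le C\Big(\frac T{R^2}+dR\Big).$$

These lemmas give the upper bound.

**Theorem 1** *For $0\le a\le2$ and $\delta\ge1$, PAA$(a,\delta)$ satisfies*

$$\mathbb E\sum M_t\le C\big(\varepsilon(\bar\nu)\,T+d^{1/3}T^{2/3}\big).$$

*Under any noise of rate $\nu$, PAA$(2,1)$ satisfies*

$$\mathbb E\sum(M_t+Z_t)\le C\big(\nu T+d^{1/3}T^{2/3}\big).$$

*Proof* Put $\beta=\varepsilon(\bar\nu)+(d/T)^{1/3}$ in the first case and $\beta=\nu+(d/T)^{1/3}$ in the second. We claim that

$$\mathbb E\sum b_t^2\le C\beta^2T. \tag{5}$$

Take $R=1/(C_0\beta)$ with $C_0$ large. If $R<1$, the claim is trivial. Otherwise $b\ge C_0\beta$ on climbing rounds, so Lemma 3 verifies the hypothesis of Lemma 4. Since $d\le\beta^3T$, (5) follows.

By Cauchy–Schwarz, $S\le C\beta T$. On a mistake, $\ell=1+|p|$ and so $q(p)\ell^2\ge1$. Thus (4) gives $\mathbb E\sum M_t\le CS$. For PAA$(2,1)$, (1) also gives $\mathbb E\sum Z_t\le CS$. □

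The bound is tight in $\nu$, $\delta$, $d$ and $T$ simultaneously, even for the simplest noise.

**Theorem 2** *Let the instances be uniform on the sphere, and flip each label $\operatorname{sign}(u\cdot x_t)$ independently with probability $\nu\le1/2$. For $0\le a\le2$, $\delta\ge1$ and $T\ge Cd$, PAA$(a,\delta)$ satisfies*

$$\mathbb E\sum M_t\ge c\big(\varepsilon(\nu)\,T+d^{1/3}T^{2/3}\big).$$

*Proof* We first bound $S$ from below. Write $\varepsilon=\varepsilon(\nu)$. Given $x$, a mistake has probability at least $\nu$, so $\mathbb E_tZ\ell^2\ge\nu\,\mathbb E_t[p^2q(p)]$. The function $p^2q(p)$ increases with $|p|$, and $|e\cdot x|\ge c$ with probability at least $1/2$. Hence, if $b<\varepsilon$,

$$\mathbb E_tZ\ell^2\ge c\nu\varepsilon^{-2}\min\{1,(\delta\varepsilon)^a\}\ge c\varepsilon .$$

So $b+\mathbb E_tZ\ell^2\ge c\varepsilon$ on every round, and (4) gives $S\ge c\varepsilon T$. Also, (4) and Jensen's inequality give $S\ge T(1+CS/d)^{-1/2}$. For $T\ge d$ we conclude that

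$$S\ge c\big(\varepsilon T+d^{1/3}T^{2/3}\big). \tag{6}$$

It remains to show that a wide band forces mistakes. Let $w^\perp$ be the component of $w$ orthogonal to $u$, with length $s=\sigma\sin\theta$ and direction $z\in\operatorname{span}(e,v)$. Note that $bs\le\theta$. The function $\phi=\sqrt{1+s^2}$ is convex in $w^\perp$. Its gradient has length at most $\min(s,1)$, and its Hessian is at least $5^{-3/2}I$ where $s\le2$.

The event $|e\cdot x|\le b/2$ has probability at least $cb$. On it we have $q\ge c$ and $\frac12\le\ell\le\frac32$, so the step has length at most one. We also have $\mathbb E_t[(u\cdot x)^2\mid e\cdot x]\le5/4$ there. Since $d\|\Delta w^\perp\|^2=Z\ell^2(1-(u\cdot x)^2/d)$, we get

$$d\,\mathbb E_t\Delta\phi\ge cb\,\mathbb I(s\le1)-\min(s,1)\,\mathbb E_t[Z\ell|z\cdot x|].$$

For $0<\eta<1$,

$$Z\ell|z\cdot x|\le\eta Z\ell^2+\eta^{-1}(z\cdot x)^2\,\mathbb I(\ell>0).$$

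If $\ell>0$, then $|p|<1$, or $D$ occurs, or $N=1$. These events contribute at most $Cb$, $2\theta/\pi$ and $\nu$ to $\mathbb E_t(z\cdot x)^2$, by (1), rotational invariance and independence respectively. Using $bs\le\theta$, we obtain

$$d\,\mathbb E_t\Delta\phi\ge cb-\eta\,\mathbb E_tZ\ell^2-C\eta^{-1}(\theta+\nu).$$

Moreover $\mathbb E_tM=\nu+(1-2\nu)\theta/\pi\ge c(\theta+\nu)$. Sum over $t$, apply (4), and fix $\eta$ small. This gives

$$cS\le C\,\mathbb E\sum M_t+d\,\mathbb E\sigma_{T+1}\le C\,\mathbb E\sum M_t+C\sqrt{dS}.$$

Thus $\mathbb E\sum M_t\ge cS-Cd$, and (6) finishes the proof. □

**Remark** In the setting of Theorem 2, the original PAA algorithm has long-run mistake rate $\Theta(\min\{\sqrt{\delta\nu},\nu^{1/3}\})$. Raising $\delta$ to obtain more labels moves the error from order $\nu^{1/2}$ up to order $\nu^{1/3}$. This proves, in a simple model, the kind of deterioration that Lu et al. (2016) observed.

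## 4 Extension to faster-decaying query rules

The guarantee improves as $a$ rises to two. We now show that it worsens beyond that point. For $a>2$, let

$$G(s)=\int_0^s(1+r)^{2-a}\,dr .$$

As $\nu\to0$, the quantity $1/G(1/\nu)$ has the orders listed in the last three rows of Table 1.

**Theorem 3** *Let $a>2$ and $0<\nu\le c$. Under any noise of rate $\nu$, PAA$(a,1)$ satisfies*

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum M_t\le\frac C{G(1/\nu)}.$$

*For uniform instances on the sphere, some adversary of rate $\nu$ forces*

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum M_t\ge\frac c{G(1/\nu)}.$$

*Proof of the upper bound* For $a>3$, $G$ is bounded and there is nothing to prove. Let $a\le3$. By Lemma 3(ii), the proof of (5) applies with $\beta=\nu+(d/T)^{1/3}$.

Put $r=1+\sigma^2$. When $r$ does not increase, $\Delta r^{a/2}\le r^{a/2-1}\Delta r$. When it increases, $|p|<1$ and $\Delta r\le1/d$. In both cases (3) gives

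$$d\,\Delta r^{a/2}\le r^{a/2-1}\big(C\,\mathbb I(|p|\le2)-\tfrac13Z\ell^2\big).$$

We have $1/b\le\sqrt r\le2/b$ and $b(1+|p|)\le b+|e\cdot x|$. Taking expectations and summing yields

$$\mathbb E\sum M_t(b_t+|e_t\cdot x_t|)^{2-a}\le C\,\mathbb E\sum b_t^{3-a}. \tag{7}$$

Suppose $a<3$. By Lemma 1(iii), each term on the left has conditional expectation at least $c\theta-C\nu$, unless $w=0$, in which case $b=1$. Therefore (5) and Jensen's inequality give $\mathbb E\sum\theta_t\le C\beta^{3-a}T$. Now apply (1).

Suppose $a=3$. Then (7) and (2) give $\mathbb E\sum\log_+(\theta_t/(b_t+\nu))\le CT$. Hence rounds with $b\le\sqrt\nu$ and $\theta\ge\nu^{1/4}$ have expected frequency at most $C/\log(1/\nu)$. By (5), rounds with $b>\sqrt\nu$ have long-run expected frequency at most $C\nu$. Again (1) concludes.

*Proof of the lower bound* Fix a unit vector $u'\perp u$ and a large constant $L$. Take $R=C_1L/\nu$, with $C_1$ so large that $\Pr_t(|p|\le L)\le\nu$ whenever $\sigma>R/2$.

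During climbs, the adversary gives clean labels. We call the other rounds *attacks*. On an attack, it labels by $u'$ if $|p|\le L$ and by $u$ otherwise. This noise has rate $\nu$. Let $A$ be the expected number of attacks, and let $\mu=G(R)/R$, which tends to zero with $\nu$.

First we show that attacks are frequent. Since $G(s)/s$ decreases, Lemma 1(i) gives, on an attack,

$$d\,\mathbb E_t|\Delta\sigma^2|\le\mathbb E_t(1+|p|)^{2-a}\le C\mu. \tag{8}$$

Let $V$ be the sum of $|\Delta\sigma^2|$ over attacks. Between consecutive climbs, $\sigma^2$ falls by at least $3R^2/4$, so $\frac34R^2(n-1)\le V$. Also $\sigma_{T+1}^2\le2R^2+V$. Hence

$$d\,\mathbb E[R^2n+\sigma_{T+1}^2]\le C(dR^2+\mu A). \tag{9}$$

Climbing rounds have $\nu_t=0$ and $b\ge1/R$. Lemmas 3(ii) and 4 therefore give

$$T-A\le CdR^3\,\mathbb En\le C\big(dR^3+G(R)A\big). \tag{10}$$

Next we show that a constant fraction of attacks are mistakes. Define $\theta',v'$ from $u'$ as $\theta,v$ were defined from $u$. On an attack, the region $|p|\le L$ contributes at least $cb\sin\theta'$ to $d\,\mathbb E_t\Delta(u'\cdot w)$, by Lemma 1(ii). The remaining contribution has absolute value at most

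$$\mathbb E_t\big[\mathbb I(|p|>L)(1+|p|)^{1-a}(b|p|+\sin\theta'\,|v'\cdot x|)\big]\le Cb\mu+CbL^{2-a}\sin\theta'.$$

Here we used (8), and Lemma 1(i) with $f(r)=(1+\max(r,L))^{1-a}$. Fix $L$ large enough to absorb the last term.

Let $\Psi=\sigma\,(u'\cdot w)$. Then $\Delta\Psi\ge\sigma\,\Delta(u'\cdot w)-|\Delta\sigma^2|$. Since $\sin\theta'\ge|\cos\theta|\ge1-\theta$, on attacks we have

$$d\,\mathbb E_t\Delta\Psi\ge c(1-\theta)-C\mu .$$

Each climb changes $\Psi$ by at most $3R^2$. So the increments of $\Psi$ over attacks sum to at most $\sigma_{T+1}^2+3R^2n$. By (9), for small $\nu$,

$$\mathbb E\sum_{\rm attacks}\theta_t\ge A/2-CdR^2 .$$

As $\mathbb E_tM\ge\theta/\pi-\nu$, we get $\mathbb E\sum M_t\ge cA-CdR^2$. Combine this with (10) and with $G(R)\le CG(1/\nu)$, which follows from concavity. □

**Remark** This adversary reacts to the learner's state. We do not claim the same lower bound for i.i.d. noise.

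## 5 Extension to arbitrarily timed corruptions

### 5.1 Problem formulation

We now drop the bound on $\nu_t$. The labels are arbitrary, and $K=\mathbb E\sum N_t$ is the expected number of mistakes of the fixed vector $u$. The learner knows neither $K$ nor $T$. We also want to remove the term $d^{1/3}T^{2/3}$, which arises because PA lengthens its weight vector slowly.

### 5.2 Self-scaling Passive-Aggressive Active learning algorithm (SPAA)

Algorithm 2 keeps the original query rule of PAA but controls the length directly. It makes PA steps only inside the margin, as in the ramp-loss update of Wang and Vucetic (2010). The length grows linearly, which corresponds to the harmonic schedule for $\delta$ suggested by Lu et al. (2016, Sect. 5.2). Confident mistakes shrink it, giving an additive-increase, multiplicative-decrease rule (Chiu and Jain 1989). Dasgupta et al. (2009) earlier adapted a query band to the observed mistakes on clean data.

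> **Algorithm 2** SPAA
>
> INPUT: $0<\lambda<1$. INITIALIZATION: any $w_1$ of length $\sigma_1=1/\lambda$.
>
> For $t=1,\dots,T$:
> 1. Predict $\operatorname{sign}(p_t)$. Draw $Z_t$ with mean $1/(1+|p_t|)$, and query $y_t$ if $Z_t=1$.
> 2. Set $\tilde w=w_t+Z_t\,\mathbb I(|p_t|<1)\,\ell_ty_tx_t/d$ and $J_t=Z_t\,\mathbb I(y_tp_t\le-1)$.
> 3. Set $\sigma_{t+1}=\sigma_t+(1-\lambda\sigma_tJ_t)/d$ and $w_{t+1}=\sigma_{t+1}\tilde w/\|\tilde w\|$.

### 5.3 Analysis of mistake bounds for the SPAA algorithm

**Theorem 4** *There are absolute constants $\lambda$ and $C$ such that, for every adversary, every fixed unit vector $u$ and every $T$, SPAA satisfies*

$$\mathbb E\sum M_t\le CB,\qquad \mathbb E\sum Z_t\le CB\log(2+T/d),$$

*where $B=K+d\log(2+T/d)$.*

*Proof* By induction, $1/\lambda\le\sigma_t\le1/\lambda+(t-1)/d$. Thus $b=1/\sigma\le\lambda$. Put $\xi=\cos\theta$ and $\tilde\sigma=\|\tilde w\|$. Then

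$$\Delta\xi=\frac{u\cdot(\tilde w-w)}{\tilde\sigma}-\xi\Big(1-\frac\sigma{\tilde\sigma}\Big).$$

By the identity in (3), $0\le1-\sigma/\tilde\sigma\le b^2\,\mathbb I(|p|<1)/d$. When a PA step occurs, $\sigma/\tilde\sigma\in[\frac12,1]$ is a function of $p$, so we can absorb it into $q$ in Lemma 3(ii). Since $\max(\xi,0)\le1+\xi$, this gives

$$d\,\mathbb E_t\Delta\xi\ge b(b+\sin\theta)(cb-C\nu_t)-C_1b^3(1+\xi), \tag{11}$$

with $C_1\ge1$ and all constants independent of $\lambda$.

Let $L=2C_1$, require $L\lambda^2\le1/2$, and define the first potential

$$W=1-\xi+Lb^2(1+\xi)=(1-\xi)(1-Lb^2)+2Lb^2 .$$

It lies between constant multiples of $(\theta+b)^2$, and

$$\Delta W=-(1-Lb_{t+1}^2)\,\Delta\xi+L(1+\xi)\,\Delta b^2 .$$

If $\Delta\xi\ne0$, then $J=0$ and $\sigma_{t+1}=\sigma+1/d$. So $1-Lb_{t+1}^2$ may be replaced here by a number in $[\frac12,1]$ known before the round.

Checking $J=0$ and $J=1$ separately gives $d\,\Delta b^2\le-b^3/2+7\lambda b^2J$. Also $\mathbb E_tJ\le C\theta+\nu_t$ and $(1+\xi)\theta\le2\sin\theta$. Our choice of $L$ cancels the last term of (11), leaving

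$$d\,\mathbb E_t\Delta W\le-cb^2(b+\sin\theta)+C\lambda b^2\sin\theta+C\nu_tb(b+\theta).$$

Fix $\lambda$ small enough that the first term absorbs the second. By concavity of the logarithm,

$$d\,\mathbb E_t\Delta\log W\le-\frac{cb^3}{(\theta+b)^2}+C\nu_t .$$

Since $W_1\le2$ and $W_{T+1}\ge(1/\lambda+T/d)^{-2}$, summing gives

$$\mathbb E\sum\frac{b_t^3}{(\theta_t+b_t)^2}\le CB. \tag{12}$$

The second potential is $\phi=\sigma\sqrt W\ge1$. It satisfies

$$\Delta\phi^2=-(\sigma_{t+1}^2-L)\,\Delta\xi+(1-\xi)\,\Delta\sigma^2 .$$

As before, $\sigma_{t+1}^2-L$ may be replaced by a known number in $[0,4\sigma^2]$. By (11), the first term then has expectation at most $C(b+\nu_t\phi)/d$. Moreover $d\,\Delta\sigma^2\le3\sigma-\lambda\sigma^2J$ and $\Delta\phi\le\Delta\phi^2/(2\phi)$. Therefore

$$d\,\mathbb E_t\Delta\phi\le C(b+\nu_t)+\frac{1-\xi}{2\sqrt W}\,(3-\lambda\sigma\,\mathbb E_tJ).$$

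The quantity $\sigma\,\mathbb E_tJ$ is exactly the left side of (2). So there is a constant $H\ge1$ such that $\lambda\sigma\,\mathbb E_tJ\ge4$ whenever $\theta\ge H(b+\nu_t)$. In that case the last term is at most $-c\theta$. Otherwise it is at most $C\theta$, and $\theta<H(b+\nu_t)$.

In both cases $d\,\mathbb E_t\Delta\phi\le-c\theta+C(b+\nu_t)$. Since $\phi_1\le2/\lambda$, we obtain

$$\mathbb E\sum\theta_t\le C_2(S+K+d). \tag{13}$$

Finally, for every $\eta>0$,

$$b\le\eta\theta+(1+1/\eta)^2\frac{b^3}{(\theta+b)^2}.$$

With $\eta=1/(2C_2)$, (12) and (13) give $S\le CB$. The mistake bound follows from (13) and (1). The label bound follows because Lemma 1(i) gives $\mathbb E_tZ\le Cb\log(1+\sigma)$. □

**Remark** Both terms of $B$ are needed. Under random flips with probability at most $1/2$, every learner makes at least $K$ expected mistakes. Without noise, error $\epsilon$ on the sphere requires $\Omega(d/\epsilon)$ examples (Long 1995). By symmetry this holds for a uniformly random target, and summing over rounds gives $\Omega(d\log(T/d))$ mistakes for $T\ge Cd$, even with all labels.

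## 6 Conclusions

The query rule of hard-margin PAA determines its tolerance to label noise. The original rule improves the error of PA from order $\nu^{1/3}$ to order $\nu^{1/2}$. Its square is the only power that gives order $\nu$ against every adversary of rate $\nu$. Controlling the length of the weight vector directly gives a mistake bound of optimal order under arbitrarily timed corruptions.

We have not optimized the constants or run experiments. The range $\delta<1$ and the multi-class algorithms remain open.

## Appendix 1: Proof of Lemma 1

Marginals of an isotropic log-concave distribution are isotropic and log-concave. In dimension at most five, such a density is at least $c$ on the ball of radius $1/9$ (Lovász and Vempala 2007, Theorem 5.14). It is also at most $C\exp(-c\|z\|)$ at every point $z$ (Klivans et al. 2009).

Let $\rho=\|X\|/\sqrt d$, so that $x=X/\rho$, and let $Y=(e\cdot X,v\cdot X)$. We claim that for Borel sets $U\subset\mathbb R^2$,

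$$\mathbb E[(\rho^2+\rho^{-2})\,\mathbb I(Y\in U)]\le C\int_U\exp(-c\|y\|)\,dy. \tag{14}$$

Complete $e,v$ to an orthonormal basis. As $\rho^2$ is the average squared coordinate, its contribution is bounded using marginals of dimension two and three.

For $\rho^{-2}$, form $m=\lfloor(d-2)/3\rfloor\ge d/7$ disjoint triples $X^{(j)}$ from the other coordinates. By convexity, $\rho^{-2}\le\frac7m\sum_j\|X^{(j)}\|^{-2}$. Now use the five-dimensional marginals of $(Y,X^{(j)})$ and the integrability of $\|z\|^{-2}\exp(-c\|z\|)$ on $\mathbb R^3$. This proves (14).

For (i), observe that

$$(1+(v\cdot x)^2)\,\mathbb I(|e\cdot x|\le r)\le(\rho^2+\rho^{-2})(1+Y_2^2)\min(1,r^2/Y_1^2).$$

By (14), the expectation is at most $C\min(r,1)$. A nonincreasing $f$ is a mixture of indicators of intervals starting at zero, so (i) follows. Integrating (14) over a double wedge gives $\Pr(D)\le C\theta$.

For the lower bounds, let $U$ lie in the disc of radius $1/9$ and have area $|U|$. For a large constant $H$, (14) gives

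$$\Pr(Y\in U,\ 1/H\le\rho\le H)\ge(c-C/H^2)|U|\ge c|U|/2 .$$

We apply this to rectangles with $1/40\le y_2\le1/20$. For (ii), take $r/(40H)\le|y_1|\le r/(20H)$ with $y_1\cos\theta\ge0$. On the resulting event, $|e\cdot x|\le r$ and $|u\cdot x|\ge c(r|\cos\theta|+\sin\theta)\ge c(r+\sin\theta)/2$. For (iii), take $-r/(100H)<y_1<0$. Then $D$ occurs and $|e\cdot x|\le r$.

Parts (i) and (iii) give (1). They also give $\Pr_t(M=1,\ b\le|e\cdot x|\le r)\ge cr$ for $C(b+\nu_t)\le r\le\theta$, a range that is empty if $w=0$. Integrating against $(b+r)^{-2}\,dr$ proves (2). □

## Appendix 2: Proof of Lemma 2

Put $z=yp$. An update changes $d\sigma^2$ by $2\ell z+\ell^2=1-z^2$. The expression $1-z^2+(1-z)^2/3$ is at most $3/2$ everywhere and is nonpositive for $z\le-2$. This proves (3). By (1), $\Pr_t(|p|\le2)\le Cb$, so summing (3) gives (4). □

## Appendix 3: Proof of Lemma 3

We have $y\,u\cdot x=(1-2N)|u\cdot x|$. If $|e\cdot x|\le b/2$, then $q\ell\ge c$ for either label. Also $\ell\le1+|p|$ always. By Lemma 1(ii),

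$$\mathbb E_t[q\ell y\,u\cdot x]\ge cb(b+\sin\theta)-2E,$$

where $E=\mathbb E_t\big[Nq\,(1+|p|)(|e\cdot x|+\sin\theta\,|v\cdot x|)\big]$.

(i) Write $\varepsilon=\varepsilon(\bar\nu)$, and choose $\alpha\in\{0,a\}$ with $\delta^\alpha\bar\nu=\varepsilon^{3-\alpha}$. Then $q\,(1+|p|)\le\delta^\alpha g$, where $g=(1+|p|)^{1-\alpha}$. We claim that

$$g\le b^{\alpha-2}(1+|e\cdot x|),\qquad g\,|e\cdot x|\le b^{\alpha-1}(1+|e\cdot x|)^2 .$$

For $\alpha\le1$, both follow from $1+|p|\le(1+|e\cdot x|)/b$. For $\alpha>1$ we have $g\le1$, which gives the first bound, and also the second when $\sigma<1$. When $\sigma\ge1$, use $g|e\cdot x|\le b(1+|p|)^{2-\alpha}$.

By the definition of $\bar\nu$, it follows that $E\le C(\varepsilon/b)^{3-\alpha}\,b(b+\sin\theta)$. This proves (i).

(ii) If $\sigma\ge1$, then $|e\cdot x|/(1+|p|)\le b$, so Cauchy–Schwarz and (1) give $E\le2b\nu_t+C\sin\theta\sqrt{\nu_tb}$. If $\sigma<1$, then $b=1$ and $E\le C\sqrt{\nu_t}$, because Lemma 1(i) with $f=1$ bounds the second moment in every direction. In both cases

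$$E\le C(b+\sin\theta)(\nu_t+\sqrt{\nu_tb}).$$

Apply $\sqrt{\nu_tb}\le\eta b+\nu_t/\eta$ with $\eta$ small. □

## Appendix 4: Proof of Lemma 4

By (3), $\Delta\sigma^2\le\mathbb I(|p|<1)/d$. So $\sigma^2\le2R^2$ throughout a climb and at its end, and a climb changes $u\cdot w$ by at most $2R$. Summing the drift over climbing rounds gives the first inequality.

In a completed climb, consider the last round with $\sigma\le R/2$. Just after it, $\sigma^2\le R^2/4+1/5\le R^2/2$. The rest of the climb must therefore contain at least $dR^2/2$ rounds with $\sigma>R/2$ and $|p|<1$. By (1), the expected total number of such rounds is at most $CT/R$. Hence $\mathbb En\le1+CT/(dR^3)$. Since $b\le2/R$ outside climbs, the second inequality follows. □
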